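# A SHORT CONVERGENCE PROOF, UNDER CORRECTED HYPOTHESES, FOR AN INFINITE VARIATIONAL INEQUALITY SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Wang stated a strong convergence theorem for a relaxed extragradient method in uniformly convex, $q$-uniformly smooth Banach spaces. Two counterexamples show that it is false as printed. We give a short, self-contained proof of its conclusion under two added hypotheses. The first is that the extragradient mappings are nonexpansive, which is automatic for $q=2$. The second concerns the cluster points of the step sizes. Given the first and the original assumptions, the second is necessary and sufficient for the conclusion to hold for all admissible weights. The convergence proof does not need the original assumption that the step sizes vary slowly.

**Keywords:** variational inequalities; Halpern iteration; inverse-strongly accretive mapping; sunny nonexpansive retraction.

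**2020 AMS Subject Classification:** 47H06, 47H09, 47J25

## 1. Introduction

For a closed convex subset $C$ of a real Hilbert space and an operator $A$ on $C$, the variational inequality problem [2] asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Its solutions are the fixed points of $P_C(I-\lambda A)$, where $P_C$ is the metric projection and $\lambda>0$ is arbitrary. In a smooth Banach space $E$ the same holds with the duality mapping $J$ in the pairing and a sunny nonexpansive retraction $Q_C$ in place of $P_C$.

Luo and Wang [1] considered two operators $A,B$ and the systems

$$
\begin{cases}
\langle\lambda_nA\tilde y+\tilde x-\tilde y,\,J(x-\tilde x)\rangle\ge0, & \forall x\in C,\\
\langle\mu_nB\tilde x+\tilde y-\tilde x,\,J(x-\tilde y)\rangle\ge0, & \forall x\in C,
\end{cases}\tag{1}
$$

for $n\ge1$. With constant step sizes in Hilbert space, such systems go back to Verma [3] and to Ceng, Wang and Yao [4]. In Banach spaces, Aoyama, Iiduka and Takahashi [5] treated one inequality, and Qin, Cho and Kang [6] treated one system together with a nonexpansive mapping $T$.

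Put

$$
S_n=Q_C(I-\lambda_nA)Q_C(I-\mu_nB),\qquad W_n=\delta T+(1-\delta)S_n,\qquad F=F(T)\cap\bigcap_{n\ge1}F(S_n),
$$

where $F(\cdot)$ denotes the fixed point set. The algorithm of [1] is

$$
x_1=u\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nW_nx_n. \tag{2}
$$

Its setting is the following.

**(H)** $E$ is uniformly convex and $q$-uniformly smooth with best constant $K$, where $1<q\le2$. The set $C\subset E$ is nonempty, closed and convex, and $Q_C:E\to C$ is a sunny nonexpansive retraction. The operators $A,B:C\to E$ are $\alpha$- and $\beta$-inverse-strongly accretive, $T:C\to C$ is nonexpansive, $\delta\in(0,1)$, and $F\ne\varnothing$. For some $a>0$,

$$
a\le\lambda_n\le\tau\alpha,\qquad a\le\mu_n\le\tau\beta,\qquad\text{where }\tau=\Big(\frac{q}{2K^q}\Big)^{1/(q-1)}.
$$

Theorem 3.1 of [1] asserts that $x_n\to Q_Fu$ under (H) and the conditions

- **(C1)** $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $\alpha_n+\beta_n+\gamma_n=1$;
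- **(C2)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C3)** $0<\liminf\beta_n\le\limsup\beta_n<1$;
- **(C4)** $\lambda_{n+1}-\lambda_n\to0$ and $\mu_{n+1}-\mu_n\to0$.

**This assertion is false, so it cannot be proved as stated.** With variable step sizes it fails on the real line (Example 3.4). For $q=3/2$ it fails even with constant step sizes (Example 3.5).

Theorem 3.1 below proves the asserted conclusion, without (C4), when the $S_n$ are nonexpansive and a condition (C5) holds. Theorem 3.2 shows that (C5) is necessary in the setting of [1] with nonexpansive $S_n$. Thus for $q=2$ we cover every choice of operators, step sizes and anchor $u$ for which the assertion is true for all weights satisfying (C1)–(C3).

Scheme (2) is an iteration of Halpern type [7]. For a single nonexpansive mapping its convergence is known; see Suzuki [8] and Saejung [9]. The closest earlier argument for a sequence of mappings, and the simplest we know, is that of Aoyama and Toyoda [10]. They treat strongly nonexpansive sequences, in a wider class of spaces, whose approximate fixed points are controlled by one mapping. Their proof quotes Reich's resolvent theorem [11] and the sequence lemmas of Maingé [12] and Xu [13]. It makes two passes, first showing that the distance to the limit converges and then that it tends to zero.

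Our proof makes one pass, based on the single inequality (9), and quotes none of these results. The part of Reich's theorem that it needs is proved in Lemma 2.1. It also avoids Suzuki's lemma [14], the demiclosedness principle, and the preliminary proof that $x_{n+1}-x_n\to0$ along the whole sequence, all of which are used in [1]. The idea of examining only the indices where a distance fails to decrease enough comes from Maingé [12]; see also [15] and [16, Lemma 3.1].

## 2. Preliminaries

A mapping is *nonexpansive* if it is $1$-Lipschitz. The duality mapping is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and $J_qx=\|x\|^{q-2}Jx$, with $J_q0=0$. An operator $A$ is *$\alpha$-inverse-strongly accretive*, where $\alpha>0$, if

$$
\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).
$$

Such an operator is $1/\alpha$-Lipschitz. The space $E$ is *$q$-uniformly smooth* if, for some $K\ge1$,

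$$
\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+2K^q\|y\|^q\qquad(x,y\in E). \tag{3}
$$

This implies uniform smoothness. We use three textbook facts; see, for example, [17].

**(P1)** In a uniformly smooth space, $J$ is single-valued and uniformly continuous on bounded sets, and $\|x+y\|^2\ge\|x\|^2+2\langle y,Jx\rangle$.

**(P2)** A uniformly convex space is reflexive, and for all $R,\eta,b>0$ there is $\kappa>0$ such that

$$
\|tx+(1-t)y\|\le\max\{\|x\|,\|y\|\}-\kappa
$$

whenever $\|x\|,\|y\|\le R$, $\|x-y\|\ge\eta$ and $b\le t\le1-b$.

**(P3)** In a smooth space, a retraction $Q$ of a closed convex set onto a subset $D$ is sunny and nonexpansive if and only if $\langle x-Qx,J(y-Qx)\rangle\le0$ for all $x$ in its domain and all $y\in D$.

For $D\subset C$, at most one $p\in D$ satisfies

$$
\langle u-p,J(y-p)\rangle\le0\qquad(y\in D),
$$

as one sees by adding the inequalities for two such points. We write $Q_Du$ for this point when it exists. By (P3), this agrees with the usual notation.

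The first lemma is known (compare [10, Lemmas 2.2 and 2.3] and [18]). Its proof follows the first half of Morales's proof [19] of Reich's theorem, as presented in [20, Section 3], with Edelstein's asymptotic centre argument [21]. We need only one cluster point of the resolvents, and not their convergence.

**Lemma 2.1.** *Let $C$ be a closed convex subset of a uniformly convex and uniformly smooth Banach space, let $u\in C$, and let $W:C\to C$ be nonexpansive with $F(W)\neq\varnothing$. Then $p=Q_{F(W)}u$ exists, and*

$$
\limsup_{n\to\infty}\langle u-p,J(v_n-p)\rangle\le0
$$

*for every bounded sequence $\{v_n\}\subset C$ with $v_n-Wv_n\to0$.*

**Proof.** Let $z_k$ be the fixed point of the contraction $z\mapsto(u+kWz)/(k+1)$, so that $u-z_k=k(z_k-Wz_k)$. For $v\in C$, nonexpansiveness gives $\langle(v-Wv)-(z_k-Wz_k),J(v-z_k)\rangle\ge0$. Hence

$$
\langle u-z_k,J(v-z_k)\rangle\le k\|v-Wv\|\,\|v-z_k\|. \tag{4}
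$$

For $v\in F(W)$ this reads

$$
\|z_k-v\|^2\le\langle u-v,J(z_k-v)\rangle. \tag{5}
$$

So $\{z_k\}$ is bounded, and $z_k-Wz_k\to0$.

The function $f(z)=\limsup_k\|z_k-z\|$ is convex, continuous and coercive, so it has a minimizer $p$ on $C$. We have $f(Wp)\le f(p)$. If $Wp\ne p$, then (P2) gives a smaller value at the midpoint of $p$ and $Wp$. Thus $p\in F(W)$.

Some subsequence of $\{z_k\}$ converges to $p$. Otherwise (5) gives $c>0$ with $\langle u-p,J(z_k-p)\rangle\ge2c$ for all large $k$. By (P1), for a small fixed $s\in(0,1)$, the point $p'=p+s(u-p)\in C$ then satisfies

$$
\|z_k-p\|^2-\|z_k-p'\|^2\ge2s\langle u-p,J(z_k-p')\rangle\ge2sc
$$

for all large $k$. This gives $f(p')<f(p)$, a contradiction.

Finally, (4) gives $\limsup_n\langle u-z_k,J(v_n-z_k)\rangle\le0$ for each $k$. As $z_k\to p$ along the subsequence, these pairings tend to $\langle u-p,J(v_n-p)\rangle$ uniformly in $n$, by (P1). This proves the inequality. Constant sequences in $F(W)$ show that $p=Q_{F(W)}u$. ∎

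For $\theta=(\lambda,\mu)$, write

$$
S_\theta=Q_C(I-\lambda A)Q_C(I-\mu B),\qquad W_\theta=\delta T+(1-\delta)S_\theta,\qquad F_\theta=F(T)\cap F(S_\theta).
$$

Let $\Theta$ be the set of cluster points of the bounded sequence $\theta_n=(\lambda_n,\mu_n)$. The next lemma collects routine facts. Part (a) is the usual computation, as in [5], and the fixed point identity in (b) is Bruck's argument [22].

**Lemma 2.2.** *Assume (H).*

*(a) Every $S_n$ is nonexpansive if $q=2$. The same holds for $q<2$ if*

$$
\langle Ax-Ay,J_q(x-y)\rangle\ge\alpha^{q-1}\|Ax-Ay\|^q\qquad(x,y\in C) \tag{6}
$$

*and $B$ satisfies the corresponding inequality with $\beta$.*

*(b) Suppose that every $S_n$ is nonexpansive, and let $\theta\in\Theta$. Then $S_\theta$ and $W_\theta$ are nonexpansive, and $F\subset F_\theta=F(W_\theta)$. On each bounded subset of $C$ there is a constant $M$ with*

$$
\|W_nx-W_\theta x\|\le M|\theta_n-\theta|\qquad(n\ge1). \tag{7}
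$$

**Proof.** (a) For $q=2$, (6) is the definition of inverse-strong accretivity. Put $d=x-y$ and $e=Ax-Ay$. Convexity gives $\|d+\lambda e\|^q\ge\|d\|^q+q\lambda\langle e,J_qd\rangle$. Together with (3) and (6), this yields

$$
\|d-\lambda e\|^q\le\|d\|^q-\lambda\big(q\alpha^{q-1}-2K^q\lambda^{q-1}\big)\|e\|^q\le\|d\|^q
$$

for $0<\lambda\le\tau\alpha$. The same applies to $B$, so $S_n$ is a composition of nonexpansive mappings.

(b) With $y=Q_C(x-\mu Bx)$ we have

$$
\|S_nx-S_\theta x\|\le(1+\lambda_n/\alpha)\,|\mu_n-\mu|\,\|Bx\|+|\lambda_n-\lambda|\,\|Ay\|.
$$

This gives (7), since $A$ and $B$ are Lipschitz. It also shows that $S_\theta$ is a pointwise limit of a subsequence of $\{S_n\}$. Hence $S_\theta$ and $W_\theta$ are nonexpansive, and $F\subset F_\theta\subset F(W_\theta)$.

Let $x=W_\theta x$ and $z\in F$. Then $x-z$ is a proper convex combination of $Tx-z$ and $S_\theta x-z$, both of norm at most $\|x-z\|$. By (P2), $Tx=S_\theta x$, so both equal $x$. ∎

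Under the assumptions of (b), Lemma 2.1 shows that $Q_{F_\theta}u$ exists for every $\theta\in\Theta$.

## 3. Main results

**Theorem 3.1.** *Assume (H) and (C1)–(C3). If $q<2$, assume also that every $S_n$ is nonexpansive. Suppose that*

**(C5)** *$Q_{F_\theta}u\in F$ for every $\theta\in\Theta$.*

*Then the sequence (2) converges strongly to $\tilde x=Q_Fu$. For each $n$, the pair $(\tilde x,\tilde y)$ with $\tilde y=Q_C(\tilde x-\mu_nB\tilde x)$ solves (1).*

**Proof. Step 1.** We identify $\tilde x$ and bound the iterates.

For $\theta\in\Theta$, the point $Q_{F_\theta}u$ lies in $F$, and $F\subset F_\theta$. It therefore satisfies the inequality defining $Q_Fu$. Thus $\tilde x=Q_Fu$ exists and equals $Q_{F(W_\theta)}u$ for every $\theta\in\Theta$.

Put $r_n=\|x_n-\tilde x\|$. Since $\|W_nx_n-\tilde x\|\le r_n$, induction gives $r_n\le\|u-\tilde x\|$. For large $n$, write

$$
x_{n+1}=\alpha_nu+(1-\alpha_n)w_n,\qquad w_n=t_nx_n+(1-t_n)W_nx_n,\qquad t_n=\frac{\beta_n}{1-\alpha_n}.
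$$

Then $\|w_n-\tilde x\|\le r_n$. By (C2) and (C3), $t_n$ eventually stays in a compact subinterval of $(0,1)$.

**Step 2.** Fix $\varepsilon>0$. We show that, for all large $n$,

$$
r_{n+1}\le\max\{\varepsilon,\ (1-\alpha_n)r_n+\alpha_n\varepsilon\}. \tag{8}
$$

Suppose that (8) fails on an infinite set $N$. After shrinking $N$, we may assume that $\theta_n\to\theta\in\Theta$ along $N$. For $n\in N$, put

$$
\sigma_n=\frac{\langle u-\tilde x,J(x_{n+1}-\tilde x)\rangle}{r_{n+1}}\le\|u-\tilde x\|.
$$

Pairing $x_{n+1}-\tilde x$ with the unit functional $J(x_{n+1}-\tilde x)/r_{n+1}$ gives $r_{n+1}\le\alpha_n\sigma_n+(1-\alpha_n)\|w_n-\tilde x\|$. Since (8) fails,

$$
0\le(1-\alpha_n)\big(r_n-\|w_n-\tilde x\|\big)<\alpha_n(\sigma_n-\varepsilon)\qquad(n\in N). \tag{9}
$$

The right side tends to $0$, so (P2) gives $x_n-W_nx_n\to0$ along $N$. By (2), also $x_{n+1}-x_n\to0$ along $N$. Hence, by (7),

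$$
\|x_{n+1}-W_\theta x_{n+1}\|\le2\|x_{n+1}-x_n\|+\|x_n-W_nx_n\|+M|\theta_n-\theta|\to0
$$

along $N$. Lemma 2.1 now gives $\limsup_{n\in N}\sigma_nr_{n+1}\le0$. But on $N$ we have $r_{n+1}>\varepsilon$, and (9) forces $\sigma_n>\varepsilon$. This contradiction proves (8).

**Step 3.** We conclude.

By (8), $(r_{n+1}-\varepsilon)^+\le(1-\alpha_n)(r_n-\varepsilon)^+$ for all large $n$. Since $\sum\alpha_n=\infty$, it follows that $\limsup r_n\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to\tilde x$.

The equation $\tilde x=S_n\tilde x$ says that $\tilde x=Q_C(\tilde y-\lambda_nA\tilde y)$, where $\tilde y=Q_C(\tilde x-\mu_nB\tilde x)$. By (P3), these two identities give (1). ∎

The convergence proof is now complete. The remaining results explain the added hypotheses.

**Theorem 3.2.** *Assume (H) and (C4). If $q<2$, assume also that every $S_n$ is nonexpansive. Fix $u\in C$. Then (2) converges strongly to a point of $F$ for every choice of weights satisfying (C1)–(C3) if and only if (C5) holds.*

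**Proof.** Sufficiency follows from Theorem 3.1. For necessity, let $\theta\in\Theta$. By (C4), there are successive disjoint blocks $I_2,I_3,\dots$, where $I_k$ consists of $k^2$ consecutive integers and $|\theta_n-\theta|\le k^{-3}$ on $I_k$. Take $\alpha_n=1/k$ on $I_k$ and $\alpha_n=0$ outside the blocks. Take $\beta_n=1/2$ and $\gamma_n=1/2-\alpha_n$. These weights satisfy (C1)–(C3).

Let $\{x_n'\}$ be generated by (2) with $W_\theta$ in place of each $W_n$. Theorem 3.1, applied to the constant step sizes $\theta$, gives $x_n'\to Q_{F_\theta}u$. The sequence $d_n=\|x_n-x_n'\|$ is bounded, and (7) gives

$$
d_{n+1}\le(1-\alpha_n)d_n+M|\theta_n-\theta|.
$$

Iterating over $I_k$, we obtain $d_{1+\max I_k}\le e^{-k}\sup_nd_n+M/k\to0$. Therefore $Q_{F_\theta}u=\lim x_n\in F$. ∎

**Corollary 3.3.** *Assume (H) with $q=2$, and (C1)–(C3). Then $x_n\to Q_Fu$ if the step sizes are constant, or if $B=0$.*

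**Proof.** In both cases $F_\theta=F$ for all $\theta\in\Theta$, so (C5) holds. For constant step sizes this is immediate. If $B=0$, then by (P3), $F(S_\theta)$ consists of the points $x\in C$ with $\langle Ax,J(y-x)\rangle\ge0$ for all $y\in C$. This set does not depend on $\theta$. ∎

**Example 3.4** (the assertion of [1] fails for $q=2$). Let $E=\mathbb R$, $C=[0,1]$, $T=I$, $u=1$ and $\delta\in(0,1)$. Take the constant operators $A\equiv1$ and $B\equiv-1$, with $\alpha=\beta=1$. Here $K=\tau=1$. Put

$$
\alpha_n=\frac1{n+1},\quad\beta_n=\frac12,\quad\gamma_n=\frac12-\alpha_n,\quad\lambda_n=\frac{1+\alpha_n}2,\quad\mu_n=\frac12.
$$

Then $S_nx=\max\{0,\min\{x,\tfrac12\}-\alpha_n/2\}$. So $F(S_n)=F=\{0\}$ for every $n$, and (H) and (C1)–(C4) hold. The single pair $(0,\frac12)$ even solves (1) for all $n$.

If $x_n\ge\frac12$, then $S_nx_n=(1-\alpha_n)/2$, and

$$
x_{n+1}\ge\alpha_n+\frac{(1-\alpha_n)^2}2\ge\frac12.
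$$

Thus $x_n\ge\frac12$ for all $n$, whereas $Q_Fu=0$.

The corresponding gap is in Step 4 of the proof in [1], where a fixed point of the limit mapping is treated as a point of $F$. In this example $F_\theta=[0,\frac12]$.

**Example 3.5** (the assertion of [1] fails for $q=3/2$, even under (C5)). Let $C=E=\mathbb R^2$ with the $\ell^{3/2}$ norm, and let $T=Q_C=I$ and $\delta\in(0,1)$. By Clarkson's inequality, (3) holds with $K=1$, so $\tau=9/16$. For small $h>0$, define

$$
A(s,w)=\big(\tfrac14h^3s-hw,\ h^2s+w\big),\qquad U(s,w)=(s,-w),\qquad B=UAU.
$$

We first check that $\langle Ax,Jx\rangle\ge\frac89\|Ax\|^2$ when $h$ is small. By homogeneity, we may take $x=(\xi^2/h^2,\pm\omega^2)$ with $\xi,\omega\ge0$ and $\xi+\omega=1$. Then

$$
Ax=\big(\tfrac14h\xi^2\mp h\omega^2,\ \xi^2\pm\omega^2\big),\qquad Jx=\|x\|^{1/2}(\xi/h,\pm\omega).
$$

Hence $\|Ax\|\le1+h$ and $\langle Ax,Jx\rangle=\|x\|^{1/2}P_\pm$, where

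$$
P_+=\tfrac14\xi^3+\omega(\xi^2-\xi\omega+\omega^2),\qquad P_-=\xi\big(\tfrac12\xi-\omega\big)^2+\omega^3.
$$

On the segment $\xi+\omega=1$, both polynomials are at least some $m>0$ that does not depend on $h$. Also $\|x\|^{1/2}\ge\max\{\xi/h,\omega\}$. There are two cases.

- If $\xi\ge\sqrt h$, then $\langle Ax,Jx\rangle\ge m/\sqrt h$.
- If $\xi<\sqrt h$, then $\langle Ax,Jx\rangle\ge\omega P_\pm$, which tends to $1$ uniformly as $h\to0$.

For small $h$, both lower bounds exceed $\frac89(1+h)^2$. So the linear operator $A$ is $\frac89$-inverse-strongly accretive. The same holds for $B$, because $U$ is a linear isometry with $U^2=I$.

The step sizes $\lambda_n=\mu_n=\frac12=\frac89\tau$ are therefore admissible. They give $S_n=L^2$, where

$$
L=(I-\tfrac12A)U=\begin{pmatrix}1-h^3/8&-h/2\\-h^2/2&-1/2\end{pmatrix},\qquad\det(I-L)=-\frac{h^3}{16}<0.
$$

Thus $L$ has an eigenvalue $\rho>1$, and its other eigenvalue tends to $-\frac12$ as $h\to0$. For small $h$ it follows that $F=\{0\}$, so (H), (C4) and (C5) hold.

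Let $u$ be an eigenvector for $\rho$, and take any weights satisfying (C1)–(C3). Then $x_n=c_nu$, where $c_1=1$ and

$$
c_{n+1}=\alpha_n+\beta_nc_n+\gamma_n\big(\delta+(1-\delta)\rho^2\big)c_n.
$$

By induction $c_n\ge1$, so $x_n$ does not converge to $Q_Fu=0$.

The corresponding gap is in Step 1 of the proof in [1], which uses (6). For $q<2$, that inequality does not follow from inverse-strong accretivity.
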